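\documentclass[11pt]{elsarticle}
\biboptions{authoryear}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Reg}{\mathbf{R}_T}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\Vertex}{\textsc{Vertex}}
\newcommand{\Pairs}{\textsc{Pairs}}
\newcommand{\Gaps}{\textsc{Gaps}}

\begin{document}
\begin{frontmatter}
\title{The Price of Tractability in the Multinomial Logit Contextual Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regret bounds for the multinomial logit (MNL) contextual bandit have the form $\sqrt T+\kappa$, where the curvature constant $\kappa$ can be exponential in the utilities. When the number of items is polynomial, $\kappa$ is not needed for statistical reasons. We show that it is needed for computational reasons. Suppose that the best assortment for any given parameter can be found in polynomial time. Unless $\NP=\RP$, the optimal worst-case regret of a polynomial-time learner on downward-closed families of assortments is of order $\sqrt T+\min\{\kappa,T^{2/3}\}$. On arbitrary families it is $\sqrt T+\min\{\kappa,T\}$ with equal prices, and $T$ with unequal prices. With unlimited computation it is $\sqrt T$ in every case. These rates are tight up to polynomial factors in the problem size and an arbitrarily small power of $T$. The lower bounds use a fixed list of items with pairwise conflicts, and a similar gap holds for logistic bandits with efficient linear optimization. The gap disappears if arbitrary item weights can be maximized over the family, as under a cardinality or matroid constraint. There we obtain $\sqrt T$ regret in polynomial time, for adversarial contexts and without $\kappa$.
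\end{abstract}
\end{frontmatter}

\section{Introduction}

Online retailers and advertising platforms choose, for each visitor, an assortment of items to display. The choice is constrained: a page has few slots, and contracts may forbid showing two rival brands together. Under the multinomial logit (MNL) model with linear utilities, demand is determined by a parameter $\theta_*\in\R^d$. A platform that does not know $\theta_*$ must learn it from $T$ visitors while selling to them.

The platform faces two computational problems. The \emph{offline} problem is to find the best assortment for a given parameter. The \emph{online} problem is to earn nearly as much without knowing the parameter. We ask how much regret a polynomial-time learner must incur when the offline problem is easy.

As an example, take a retailer whose planning tool returns the best page for any preference vector. A standard way to explore is to give the tool exaggerated preferences, so that it proposes pages that might be better than they look. Now suppose that the catalog has niche products, which sell about once in $\kappa$ visits. Under exaggerated preferences these products look excellent, so the tool keeps proposing them. It takes about $\kappa$ visits to rule them out, and meanwhile the best page is never proposed. We prove that, in the worst case, no polynomial-time method avoids this difficulty.

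We first review the literature and the role of $\kappa$, and then state our contributions and compare them with the closest work.

\subsection{Related literature}

Learning under the MNL model without features was studied by \citet{rss10} and \citet{aagz19}, and with features by \citet{oi19,oi21} and \citet{cwz20}. As in generalized linear bandits \citep{fcgs10}, many of the early bounds multiply $\sqrt T$ by a power of $\kappa$. For logistic bandits, \citet{facf20} and \citet{afc21} moved $\kappa$ into an additive term. \citet{ata23} proposed an algorithm with the same aim for assortments. Bounds with an additive $\kappa$ were also obtained by \citet{pg22}, \citet{lo24,lo25} and \citet{zhsbz26}. \citet{zl24} removed $\kappa$ at the cost of a polynomial dependence on the number $N$ of items.

For linear bandits, optimism is NP-hard to implement exactly, but an offline optimizer still yields $\sqrt T$ regret \citep{dhk08}. For a fixed action set it even yields the minimax rate \citep{g27}. Separations between computation and statistics are known in adversarial online learning \citep{hk16} and in reinforcement learning \citep{kllm22}. We know of no earlier separation in the regret exponent for MNL or logistic bandits.

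\subsection{On the parameter $\kappa$}

The constant $\kappa$ is roughly the inverse of the smallest purchase probability. With exponentially many items, small probabilities are a statistical obstacle, because one good item can hide among many that never sell \citep{dmv19}. With polynomially many items this obstacle is gone, and one may suspect that $\kappa$ is an artifact of optimistic algorithms.

Our results give $\kappa$ a computational meaning. A learner can search a confidence set by calling the offline solver at points that surround it. The answers are useful once the learner knows the utilities of the proposed items to within a constant, and this can take $\kappa$ observations. Until then, finding an assortment worth trying can be NP-hard.

\subsection{Contributions}

We determine the optimal regret exponent of polynomial-time learners for every polynomial relation between $\kappa$ and $T$ (Theorem~\ref{thm:main}). The main step is a reduction from satisfiability (Theorem~\ref{thm:hard}). It produces assortment problems that are easy offline for \emph{every} $\theta\in\R^d$, but on which a learner with small regret would find a satisfying assignment. The reduction also applies to logistic bandits (Theorem~\ref{thm:logistic}).

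Three decision rules, which share one estimator, give the matching upper bounds (Theorem~\ref{thm:upper}). One of them has $\sqrt T$ regret without $\kappa$ on every family. It runs in polynomial time whenever item weights can be maximized over the family. Thus there is no gap under a cardinality constraint alone, and the conflict constraints in our lower bounds cannot be dropped.

\subsection{Comparison with notable prior works}

\noindent\textbf{Comparison with \citet{ata23}.} That paper seeks a tractable algorithm with regret of order $\sqrt T+\kappa$, and it motivates general feasible families. It asks whether the dependence on $\kappa$ can be improved, and asks for a lower bound. We answer both questions for tractable learners. Its decision step maximizes revenue jointly over assortments and a convex confidence set. Convexity of the set does not make this step easy. With two items of utility $\pm(\theta_u-\theta_v)$ for each edge $uv$ of a graph, maximizing the purchase probability over a cube is the maximum cut problem. We use the model of that paper but none of its lemmas.

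\smallskip\noindent\textbf{Comparison with \citet{lo24,lo25}.} Under a cardinality constraint, these papers give efficient algorithms with leading term $d\sqrt T$ and an additive term linear in $\kappa$. They add a bonus to each item, and so solve the offline problem for utilities that need not come from any $\theta$. Our rule \Vertex{} has a worse dependence on $d$, but it needs only a solver for the model itself.

\smallskip\noindent\textbf{Comparison with \citet{zl24}.} Their bounds are free of $\kappa$. They assume a cardinality constraint $K$ and that no item is more attractive than leaving. Their polynomial-time algorithms have regret of order $T^{2/3}$ for i.i.d.\ contexts and $T^{5/6}$ for adversarial contexts. Their algorithms with regret $\mathrm{poly}(K)\sqrt{dNT}$ are not polynomial-time. In their setting, our rule \Gaps{} has regret $\tilde O(K^2\sqrt{dNT})$ in polynomial time for adversarial contexts. Our lower bound shows that $T^{2/3}$ is the true limit for $\kappa$-free bounds if only the offline problem is assumed easy.

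\smallskip\noindent\textbf{Comparison with \citet{kllm22}.} We borrow their idea of running a learner in a simulated environment that does not know the satisfying assignment. Our environment has no states, and its planning problem must remain easy for every parameter. To achieve this we encode assignments with a list-decodable code, a device that \citet{ks99} applied to NP witnesses.

\section{Preliminaries}

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$, $\|z\|_M^2=z^\top Mz$ and $y_+=\max\{y,0\}$. The vectors $e_k$ are the standard basis. Logarithms are natural, $C$ denotes an absolute constant, and $\tilde O$ hides powers of $\log(ST)$, with $S$ defined below.

\subsection{Model setting}

\paragraph{Rewards model} In round $t$ the learner receives a \emph{menu}. It consists of features $x_{t,i}\in\R^d$ and prices $r_{t,i}\in[0,1]$ for $i\in[N]$, and a nonempty family $\cA_t$ of feasible subsets of $[N]$, each of size at most $K$. The menu may depend on $\theta_*$ and on the past. Index $0$ stands for no purchase, with $x_{t,0}=0$ and $r_{t,0}=0$, and we put $Q^+=Q\cup\{0\}$. The learner offers $Q_t\in\cA_t$ and observes a choice $i_t\sim\mu_t(Q_t,\theta_*)$, where
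\[
\mu_{t,i}(Q,\theta)=\frac{\exp(x_{t,i}^\top\theta)}{\sum_{j\in Q^+}\exp(x_{t,j}^\top\theta)},\qquad i\in Q^+ .
\]
A menu has \emph{unit prices} if every item has price $1$. It is \emph{downward closed} if all subsets of feasible sets are feasible. We drop the index $t$ when the round is fixed.

\paragraph{Regret} Let $R_t(Q,\theta)=\sum_{i\in Q}r_{t,i}\mu_{t,i}(Q,\theta)$ and $F_t(\theta)=\max_{Q\in\cA_t}R_t(Q,\theta)$. The regret over a known horizon $T$ is
\[
\Reg=\sum_{t=1}^T\big[F_t(\theta_*)-R_t(Q_t,\theta_*)\big].
\]

\paragraph{Computation} A \emph{class} is a set of finitely described menus for which feasibility can be tested in polynomial time. A class is \emph{solvable} if it has a \emph{solver}. Given a menu, any rational $\theta\in\R^d$ and $\xi>0$, the solver returns a feasible $Q$ with $R(Q,\theta)\ge F(\theta)-\xi$, in time polynomial in the input length and $\log(1/\xi)$. A learner is \emph{tractable} if it is a randomized algorithm whose running time is polynomial in $T$, $S$ and the length of its input. We describe our learners in real arithmetic. Their steps tolerate rounding to polynomially many bits.

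\subsection{Assumptions}

\begin{assumption}\label{as:1}
The parameter $\theta_*$ lies in a known convex body $\Theta$, given by a polynomial-time membership test and a ball that it contains. For a known $S\ge1$, we have $\|\theta\|_2\le S$ on $\Theta$. All features satisfy $\|x_{t,i}\|_2\le1$.
\end{assumption}

\begin{assumption}\label{as:2}
For all $t$, $Q\in\cA_t$, $i\in Q$ and $\theta\in\Theta$,
\[
\mu_{t,i}(Q,\theta)\big(1-\mu_{t,i}(Q,\theta)\big)\ge1/\kappa .
\]
\end{assumption}

Assumption~\ref{as:2} is the condition of \citet{ata23}, with $\theta$ restricted to $\Theta$. Other papers impose the stronger condition $\mu_i\mu_0\ge1/\kappa$. Our results hold for either definition. The upper bounds use only $\mu_i(Q,\theta_*)\ge1/\kappa$, and the hard instances satisfy the stronger condition.

\subsection{Parameter estimate}

The negative log-likelihood $L_t(\theta)=-\sum_{s<t}\log\mu_{s,i_s}(Q_s,\theta)$ is convex, and each summand is $2$-Lipschitz. Let $\nu_t$ be the distribution on $\Theta$ with density proportional to $e^{-L_t/2}$. Denote its mean by $\bar\theta_t$ and its covariance by $\Sigma_t$. It is log-concave, so the following results apply.

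\begin{fact}[\citealp{lv06,lv07}]\label{f:lc}
Linear images of log-concave distributions are log-concave. Let $Y$ be a real log-concave variable with mean $\bar Y$ and standard deviation $\tau>0$. Then:
\begin{enumerate}
\item[(a)] the events $Y\ge\bar Y$ and $Y\le\bar Y$ each have probability at least $1/e$;
\item[(b)] the density of $Y$ is at most $1/\tau$;
\item[(c)] $\Pr(|Y-\bar Y|>s\tau)\le e^{1-s}$ for all $s>0$.
\end{enumerate}
Moreover, by log-concave sampling and rounding, one can compute in polynomial time $\hat\theta_t\in\Theta$ and $\hat\Sigma_t$ such that, with probability at least $1-1/T$ given the past,
\begin{equation}\label{eq:good}
\|\hat\theta_t-\bar\theta_t\|_{\Sigma_t^{-1}}\le\tfrac1{10},\qquad \tfrac12\Sigma_t\preceq\hat\Sigma_t\preceq2\Sigma_t .
\end{equation}
\end{fact}

Let $G_t$ be the event \eqref{eq:good}. We measure prediction error by
\[
D_t(Q;\theta,\theta')=1-\Big(\sum_{i\in Q^+}\sqrt{\mu_{t,i}(Q,\theta)\,\mu_{t,i}(Q,\theta')}\Big)^2,
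\]
and abbreviate
\[
\bar D_t(Q)=\int D_t(Q;\theta,\theta_*)\,d\nu_t(\theta),\qquad \hat D_t(Q)=D_t(Q;\hat\theta_t,\theta_*).
\]
Total variation distance is at most $\sqrt D$, so
\begin{equation}\label{eq:tv}
|R(Q,\theta)-R(Q,\theta')|\le\sqrt{D(Q;\theta,\theta')}.
\end{equation}

\subsection{Confidence sets}

Put $\Lambda=1+d\log(4ST)$. Our confidence set is the polytope
\[
P_t=\operatorname{conv}\big\{\hat\theta_t\pm3\Lambda\sqrt d\,\hat\Sigma_t^{1/2}e_k:\ k\in[d]\big\}.
\]
Its $2d$ vertices may lie outside $\Theta$. The use of a cross-polytope in place of an ellipsoid is due to \citet{dhk08}.

\section{Algorithm}

A \emph{leader} of $Q$ under $\theta$ is an index $j\in Q^+$ that maximizes $x_j^\top\theta$. For $i,j\in\{0,\dots,N\}$, let $\cA_t^{ij}$ consist of the feasible $Q$ such that $i\in Q^+$ and $j$ is a leader of $Q$ under $\hat\theta_t$. Put $M=(N+1)^2$. Algorithm~\ref{alg} uses one of three rules throughout a run. All solver calls have accuracy $1/T$.

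\begin{algorithm}[ht]
\caption{One estimator with three decision rules}\label{alg}
In each round $t$, receive the menu, compute $\hat\theta_t$ and $\hat\Sigma_t$, offer an assortment by the chosen rule, and observe $i_t$.
\begin{description}
\item[\Vertex.] Call the solver at each vertex $\theta$ of $P_t$, obtaining $Q^\theta$. Offer the $Q^\theta$ with the largest value $R_t(Q^\theta,\theta)$.
\item[\Pairs.] Let $p=\min\{1,K(M\Lambda/T)^{1/3}\}$. With probability $1-p$, offer the solver's answer at $\hat\theta_t$. Otherwise draw $(i,j)$ uniformly from $\{0,\dots,N\}^2$, and offer $\{i,j\}\setminus\{0\}$ if it is feasible and $\emptyset$ if not.
\item[\Gaps.] Let $\gamma=\sqrt{MT/(320K^4\Lambda)}$. From each nonempty $\cA_t^{ij}$ take a candidate $Q^{ij}$ that maximizes $R_t(\cdot,\hat\theta_t)$ to within $1/T$. Let $\hat Q$ be the best candidate and $g(Q)=R_t(\hat Q,\hat\theta_t)-R_t(Q,\hat\theta_t)$. Offer each distinct candidate $Q\ne\hat Q$ with probability $1/(M+\gamma g(Q))$, and offer $\hat Q$ otherwise.
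\end{description}
\end{algorithm}

\begin{remark}[Inputs]
None of the rules needs to know $\kappa$.
\end{remark}

\begin{remark}[Inverse gap weighting]
The probabilities in \Gaps{} are those of \citet{al99} and \citet{fr20}. Applying them to a small set of covering decisions follows \citet{fkqr21}. A solver does not in general provide the candidates $Q^{ij}$.
\end{remark}

\section{Main results}

Fix $\alpha>0$. A learner \emph{attains exponent $\beta$} on a class if there is a polynomial $q$ such that
\[
\E\Reg\le q(N,d,S,\log T)\,T^\beta
\]
on every problem whose menus lie in the class and for which $\kappa\le T^\alpha$. For a given type of menu, let $\beta^*(\alpha)$ be the infimum of those $\beta$ such that every solvable class of that type has a tractable learner attaining $\beta$.

\begin{thm}\label{thm:main}
Unless $\NP=\RP$, the exponent $\beta^*(\alpha)$ is as follows, for every $\alpha>0$.
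\begin{center}
\begin{tabular}{lcc}
\toprule
 & downward-closed families & arbitrary families\\
\midrule
unit prices & $\max\{\frac12,\min\{\alpha,\frac23\}\}$ & $\max\{\frac12,\min\{\alpha,1\}\}$\\[3pt]
arbitrary prices & $\max\{\frac12,\min\{\alpha,\frac23\}\}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
If learners need not be tractable, all four entries equal $\frac12$.
\end{thm}

For example, let $\kappa=T^{2/3}$ and let the family be downward closed. An unrestricted learner has regret of order $\sqrt T$. For tractable learners, the bound $\sqrt T+\kappa$ cannot be replaced by $\sqrt T+\kappa^{0.99}$. Theorem~\ref{thm:main} follows from the next two theorems.

\begin{thm}\label{thm:upper}
Algorithm~\ref{alg} satisfies the following bounds.
\begin{enumerate}
\item[(a)] If each menu has unit prices or is downward closed, \Vertex{} has
\[
\E\Reg\le C\big(\sqrt{d\Lambda^3T}+\kappa d\Lambda^3\big)=\tilde O(d^2\sqrt T+\kappa d^4).
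\]
\item[(b)] If each menu is downward closed, \Pairs{} has
\[
\E\Reg\le140K(M\Lambda)^{1/3}T^{2/3}+2=\tilde O\big(K(N^2d)^{1/3}T^{2/3}\big).
\]
\item[(c)] For arbitrary menus, \Gaps{} has
\[
\E\Reg\le108K^2\sqrt{M\Lambda T}+2=\tilde O(K^2N\sqrt{dT}).
\]
If all utilities are nonpositive on $\Theta$, one may use only $j=0$ and $M=N+1$, which gives $\tilde O(K^2\sqrt{dNT})$.
\end{enumerate}
\Vertex{} and \Pairs{} are tractable on solvable classes. \Gaps{} is tractable if $\sum_{i\in Q}y_i$ can be maximized over $Q\in\cA_t$ in polynomial time for every $y\in\R^N$.
\end{thm}

\begin{thm}\label{thm:hard}
There are three solvable classes with the following properties. Unless $\NP=\RP$, for every $\alpha>0$, no tractable learner attains an exponent below
\begin{enumerate}
\item[(a)] $\min\{\alpha,2/3\}$ on the first, which has unit prices and is downward closed;
\item[(b)] $\min\{\alpha,1\}$ on the second, which has unit prices;
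\item[(c)] $1$ on the third.
\end{enumerate}
This holds even if the menu is the same in all rounds. The feasible sets are the independent sets of a conflict graph in (a), and its independent sets of size $K$ in (b) and (c).
\end{thm}

For $K=1$ and unit prices, the offline problem is linear optimization over the arms. If the arms are described implicitly, the gap remains.

\begin{thm}\label{thm:logistic}
There is a family of logistic bandits with fixed, succinctly described arm sets, over which every linear function can be maximized in polynomial time, with the following properties. An exponential-time learner has expected regret $\tilde O(d^2\sqrt T+d^4)$, and a tractable learner has expected regret $\tilde O(d^2\sqrt T+\kappa d^4)$. Unless $\NP=\RP$, for $0<\beta<\alpha\le1$, no tractable learner has expected regret $\mathrm{poly}(d,S,\log T)\,T^\beta$ on all members with $\kappa\le T^\alpha$.
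\end{thm}

The rest of this section states the main steps. Complete proofs are in the Appendix.

\subsection{Bounds on prediction error}

The first lemma holds for any decision rule. Part (a) is the usual bound for tempered posteriors \citep{z06}.

\begin{lemma}\label{l:post}
(a) $\E\sum_{t=1}^T\bar D_t(Q_t)\le2\Lambda$. (b) For each $t$, with probability at least $1-2/T$, the event $G_t$ holds and $P_t$ contains a point within distance $1/T$ of $\theta_*$.
\end{lemma}

To compare errors on different assortments, we reduce them to errors on pairs. Put $h=e^{(x_i-x_j)^\top\theta/2}$ and $h'=e^{(x_i-x_j)^\top\theta'/2}$, and define
\[
\delta_{ij}(\theta,\theta')=\frac{(h-h')^2}{(1+h^2)(1+h'^2)}=\sin^2(\arctan h-\arctan h').
\]
This quantity does not depend on the assortment.

\begin{lemma}\label{l:pairs}
If $j$ is a leader of $Q$ under $\theta$, then
\[
\frac1{|Q|+1}\max_{i\in Q^+}\delta_{ij}(\theta,\theta')\le D(Q;\theta,\theta')\le10\sum_{i\in Q^+\setminus\{j\}}\delta_{ij}(\theta,\theta').
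\]
\end{lemma}

The next two lemmas show where $\kappa$ enters. It is absent at the center of $P_t$ and present at the vertices.

\begin{lemma}\label{l:center}
On $G_t$, every feasible $Q$ satisfies $\hat D_t(Q)\le80K^2\bar D_t(Q)$.
\end{lemma}

\begin{lemma}\label{l:vertex}
On $G_t$, every feasible $Q$ and every vertex $\tilde\theta$ of $P_t$ satisfy
\[
R_t(Q,\tilde\theta)-R_t(Q,\theta_*)\le C\sqrt{d\Lambda^2\bar D_t(Q)}+C\kappa d\Lambda^2\bar D_t(Q).
\]
\end{lemma}

\subsection{Regret calculation}

Lemmas~\ref{l:post} and~\ref{l:center} give
\begin{equation}\label{eq:est}
\E\sum_{t=1}^T\mathbf 1_{G_t}\hat D_t(Q_t)\le160K^2\Lambda .
\end{equation}
\Pairs{} and \Gaps{} offer each relevant pair with sufficient probability, so Lemma~\ref{l:pairs} turns \eqref{eq:est} into a bound on the error at the optimal assortment. \Vertex{} is optimistic because of the following lemma, and its regret is then bounded by Lemma~\ref{l:vertex}.

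\begin{lemma}\label{l:qc}
If a menu has unit prices or is downward closed, then $F$ is quasiconvex. Hence its maximum over a polytope is attained at a vertex.
\end{lemma}

\subsection{Hardness of the optimization step}\label{s:hard}

We now construct the classes of Theorem~\ref{thm:hard}(a) and (b). We use Reed--Solomon codes concatenated with Hadamard codes.

\begin{fact}[\citealp{gs00}]\label{f:code}
For positive integers $n$ and $\rho$ there is a map $\Enc:\{\pm1\}^n\to\{\pm1\}^m$, with $4\le m\le\mathrm{poly}(n,\rho)$, computable in time $\mathrm{poly}(n,\rho)$. Given $s\in\{\pm1\}^m$, one can list all $a$ with $\langle\Enc(a),s\rangle\ge m/(4\rho)$ in time $\mathrm{poly}(n,\rho)$.
\end{fact}

Fix a 3-CNF formula $\varphi$ in $n$ variables and an integer $\rho\ge3$. We write truth values as $\pm1$. The Cook--Levin construction gives a 3-CNF formula $\psi(a,c,y)$ that is satisfiable in $y$ exactly when $a$ satisfies $\varphi$ and $c=\Enc(a)$. In that case $y$ can be computed from $a$ in polynomial time. Let $K$ be the number of variables plus the number of clauses of $\psi$. Fix a rational $\epsilon$ with
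\[
0<\epsilon\le\epsilon_0:=\frac1{18\rho^2K^2}.
\]
The parameter is $\theta=(b,w)\in\R\times\R^m$, and all prices are $1$. We specify each item by its utility, which is a linear function of $\theta$. The items form the following blocks.
\begin{itemize}
\item The \emph{default block} has $K$ items of utility $0$.
\item For each $j\in[m]$ and $s\in\{\pm1\}$, a \emph{niche block} has $K$ items of utility $sw_j-\rho b$.
\item The \emph{guard block} has one item of utility $b$ and $K-1$ items of utility $-\rho b$.
\item The \emph{formula block} has $K$ groups of items labeled by literals, as in the reduction of \citet{k72}. Each variable of $\psi$ has a group with its two literals, and each clause has a group with one item per literal. In the group of the variable $c_j$, the literal $c_j=s$ has utility $\epsilon(sw_j-b)$. All other items in this block have utility $0$.
\end{itemize}
Two items conflict if they lie in different blocks, lie in the same group, or carry opposite literals. Let $\cA^{\le}$ be the family of conflict-free sets, all of which have size at most $K$. Let $\cA^{=}$ consist of those of size $K$. The first class uses $\cA^\le$ and the second uses $\cA^=$. The description of a menu includes $\varphi$, $\rho$ and $\epsilon$.

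A conflict-free set of $K$ items in the formula block is called a \emph{solution}. Its labels spell out a satisfying assignment $a$ of $\varphi$ and its codeword $\Enc(a)$. Conversely, a solution can be built from any satisfying assignment in polynomial time.

Take $\Theta=[1,1+1/\rho]\times[-2,2]^m$. On $\Theta$ all utilities lie in $[-\rho-3,2]$. Hence $\mu_i\mu_0\ge e^{-\rho-3}/(9K)^2$, and we may take
\begin{equation}\label{eq:kappa}
\kappa=2000K^2e^\rho .
\end{equation}
Dividing the features by $2\rho$ and multiplying the parameters by $2\rho$ gives Assumption~\ref{as:1} with $S=4\rho\sqrt{m+1}$. We suppress this rescaling.

\begin{lemma}\label{l:solver}
For every rational $\theta\in\R^{m+1}$, one can list in polynomial time members of $\cA^=$, one of which is optimal in $\cA^\le$. Hence both classes are solvable.
\end{lemma}

The niche blocks are what make this true. If $w$ is large compared with $b$, one of them beats every set in the formula block. Otherwise a solution can win only if its codeword correlates with $w$, and then the decoder finds it.

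For a satisfying assignment $a$, put $\theta^a=(1,2\,\Enc(a))$. Also put $\theta^0=(1,0)$, and write
\[
\Delta(Q)=F(\theta^a)-R(Q,\theta^a),\qquad I(Q)=\KL\big(\mu(Q,\theta^a)\,\|\,\mu(Q,\theta^0)\big).
\]

\begin{lemma}\label{l:gaps}
Every feasible $Q$ that is not a solution satisfies
\begin{equation}\label{eq:gaps}
\Delta(Q)\ge\Delta_0\qquad\text{and}\qquad I(Q)\le\chi\,\Delta(Q).
\end{equation}
Here $\Delta_0=\epsilon/(4K^2)$. For $\cA^=$ one may take $\chi=320K^3e^{-\rho}$, and for $\cA^\le$ one may take $\chi=320K^3e^{-\rho}+32K^2\epsilon^2$.
\end{lemma}

A learner with small regret must therefore offer a solution before it can tell $\theta^a$ from $\theta^0$. But customers with parameter $\theta^0$ can be simulated without knowing $a$.

\begin{lemma}\label{l:sim}
Consider any fixed menu, parameters $\theta^a,\theta^0$ and set of assortments called solutions for which \eqref{eq:gaps} holds. If a learner has $\E\Reg\le\frac18\min\{\Delta_0T,1/\chi\}$ under $\theta^a$, then under $\theta^0$ it offers a solution with probability at least $5/8$.
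\end{lemma}

\section{Conclusion and discussion}

An easy offline problem and a convex likelihood do not make the MNL bandit easy to learn at the statistical rate. For tractable learners the additive $\kappa$ is necessary, up to the point where forced exploration or the trivial bound is cheaper. Prices also matter. Without downward closure, unequal prices destroy the quasiconvexity of the optimal revenue, and a solver no longer guarantees any exponent below $1$.

Our results identify exponents of $T$ and $\kappa$. We have not optimized the polynomial factors in $N$, $K$ and $d$. The hard classes are worst-case constructions, whose solvers rely on the features as well as on the constraints. It would be useful to characterize the solvable classes on which $\kappa$ can be removed. Theorem~\ref{thm:upper}(c) gives a sufficient condition that covers cardinality, matroid and matching constraints.

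\appendix
\section{Appendix}

\subsection{Confidence set}

\begin{proof}[Proof of Lemma~\ref{l:post}]
The distribution $\nu_1$ is uniform on $\Theta$. Put $\eta=1/(4ST)$ and define
\[
Z_t=\int e^{-(L_t(\theta)-L_t(\theta_*))/2}\,d\nu_1(\theta),\qquad B=(1-\eta)\theta_*+\eta\Theta .
\]
Then $B\subseteq\Theta$ and $\nu_1(B)=\eta^d$. Each $\theta\in B$ is within distance $1/(2T)$ of $\theta_*$, so $|L_t(\theta)-L_t(\theta_*)|\le1$ for $t\le T+1$. Therefore
\begin{equation}\label{eq:mass}
Z_t\ge Z_t\,\nu_t(B)\ge\eta^de^{-1/2}\ge e^{-\Lambda}.
\end{equation}
Condition on everything before the choice $i_t$, including $Q_t$. We have
\[
\frac{Z_{t+1}}{Z_t}=\int\sqrt{\frac{\mu_{i_t}(Q_t,\theta)}{\mu_{i_t}(Q_t,\theta_*)}}\,d\nu_t(\theta).
\]
The conditional mean of this ratio is $\int\sqrt{1-D(Q_t;\theta,\theta_*)}\,d\nu_t\le1-\frac12\bar D_t(Q_t)$. Since $Z_1=1$ and $\log y\le y-1$, we get
\[
-\Lambda\le\E\log Z_{T+1}\le-\tfrac12\,\E\sum_t\bar D_t(Q_t).
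\]
This proves (a).

The same computation gives $\E Z_t\le1$. So with probability at least $1-2/T$, both $Z_t\le T$ and $G_t$ hold. Then \eqref{eq:mass} gives $\nu_t(B)\ge e^{-\Lambda}/T>e^{1-2\Lambda}$.

Suppose that $B$ were disjoint from the ellipsoid $\{\theta:\|\theta-\bar\theta_t\|_{\Sigma_t^{-1}}\le2\Lambda\}$. By separation, some $z\ne0$ would satisfy $z^\top(\theta-\bar\theta_t)>2\Lambda\|z\|_{\Sigma_t}$ on $B$. Fact~\ref{f:lc}(c) would give $\nu_t(B)\le e^{1-2\Lambda}$, a contradiction. So the ellipsoid contains some $\theta^\circ\in B$. By \eqref{eq:good},
\[
\|\hat\Sigma_t^{-1/2}(\theta^\circ-\hat\theta_t)\|_1\le\sqrt{2d}\,\big(2\Lambda+\tfrac1{10}\big)\le3\Lambda\sqrt d .
\]
Hence $\theta^\circ\in P_t$.
\end{proof}

\subsection{Bounds on prediction error}

\begin{proof}[Proof of Lemma~\ref{l:pairs}]
Let $\mu$ and $\mu'$ be the choice distributions under $\theta$ and $\theta'$. Put $h_i=\sqrt{\mu_i/\mu_j}\le1$ and $h_i'=\sqrt{\mu_i'/\mu_j'}$. The quantity $D$ is the squared distance from the unit vector $\sqrt\mu$ to the line through $\sqrt{\mu'}$, so
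\[
D=\mu_j\min_{\lambda\in\R}\sum_{i\in Q^+}(h_i-\lambda h_i')^2 .
\]
For $i\ne j$, keep only the terms $i$ and $j$. Since $h_j=h_j'=1$, the minimum is then $(h_i-h_i')^2/(1+h_i'^2)\ge\delta_{ij}$. Together with $\mu_j\ge1/(|Q|+1)$ and $\delta_{jj}=0$, this gives the lower bound.

Taking $\lambda=1$ and using $D\le1$ gives $D\le\sum_{i\ne j}\min\{1,(h_i-h_i')^2\}$. If $h_i'\le h_i+1$, then $(1+h_i^2)(1+h_i'^2)\le10$, so $(h_i-h_i')^2\le10\delta_{ij}$. If $h_i'>h_i+1$, then $\delta_{ij}$ is at least its value at $h_i'=h_i+1$, which is at least $1/10$. In both cases the $i$th summand is at most $10\delta_{ij}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:center}]
Fix $i,j$ with $x_i\ne x_j$ and put $Y(\theta)=(x_i-x_j)^\top\theta$. By \eqref{eq:good}, $Y(\hat\theta_t)$ is within a tenth of a standard deviation of the mean of $Y$ under $\nu_t$. By Fact~\ref{f:lc}(a) and (b), the events $Y\ge Y(\hat\theta_t)$ and $Y\le Y(\hat\theta_t)$ each have probability at least $1/e-1/10>1/4$.

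The value $\delta_{ij}(\theta,\theta_*)$ grows as $Y(\theta)$ moves away from $Y(\theta_*)$ in either direction. So on one of these two events it is at least $\delta_{ij}(\hat\theta_t,\theta_*)$. Hence
\[
\delta_{ij}(\hat\theta_t,\theta_*)\le4\int\delta_{ij}(\theta,\theta_*)\,d\nu_t(\theta).
\]
If $x_i=x_j$, both sides vanish. Now let $j$ be a leader of $Q$ under $\theta_*$. Both $D$ and $\delta_{ij}$ are symmetric in the two parameters, so Lemma~\ref{l:pairs} gives
\[
\hat D_t(Q)\le40\sum_{i\in Q^+\setminus\{j\}}\int\delta_{ij}(\theta,\theta_*)\,d\nu_t\le40K(K+1)\bar D_t(Q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:vertex}]
Write $\mu=\mu(Q,\theta_*)$, $R_*=R(Q,\theta_*)$ and $Y_{ij}(\theta)=(x_i-x_j)^\top(\theta-\theta_*)$. Define
\[
\sigma^2(\theta)=\sum_{i,j\in Q^+}\mu_i\mu_j\min\{1,Y_{ij}(\theta)^2\}.
\]

\emph{Step 1. For every $\theta\in\R^d$, $R(Q,\theta)-R_*\le4\sigma(\theta)+\kappa\sigma^2(\theta)$.}
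We may assume that $\sigma<1/2$ and $\kappa\sigma^2<1$. By averaging, there is a $j\in Q^+$ such that $y_i=Y_{ij}(\theta)$ satisfies $\sum_i\mu_i\min\{1,y_i^2\}\le\sigma^2$. Each $i\in Q$ has $\mu_i\ge1/\kappa$, and therefore $|y_i|<1$. Since $\sum_{i\in Q^+}\mu_i(r_i-R_*)=0$,
\[
R(Q,\theta)-R_*=\frac{\sum_{i\in Q^+}\mu_i(r_i-R_*)(e^{y_i}-1)}{\sum_{i\in Q^+}\mu_ie^{y_i}}.
\]
For $i\in Q$ we use $|e^{y_i}-1|\le2|y_i|$. For $i=0$ we use $r_0=0$ and the inequality $1-e^y\le\min\{1,|y|\}$, which holds for all real $y$. By Cauchy--Schwarz, the numerator is at most $2\sum_i\mu_i\min\{1,|y_i|\}\le2\sigma$. By the same inequality, the denominator is at least $1-\sigma\ge1/2$.

\emph{Step 2. For every $\theta$, $\sigma^2(\theta)\le72D(Q;\theta,\theta_*)$.}
Put $l_i=\log(\mu_i(Q,\theta)/\mu_i)$, so that $Y_{ij}=l_i-l_j$. We have $\min\{1,|l|\}\le3|e^{l/2}-1|$ for all real $l$. Hence
\[
\sigma^2(\theta)\le4\sum_i\mu_i\min\{1,l_i^2\}\le36\sum_i\mu_i(e^{l_i/2}-1)^2=72\big(1-\sqrt{1-D}\big)\le72D.
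\]

\emph{Step 3. For a vertex $\tilde\theta$, $\sigma^2(\tilde\theta)\le Cd\Lambda^2\int\sigma^2\,d\nu_t$.}
Fix $i,j$ with $x_i\ne x_j$. Let $\bar Y$ and $\tau$ be the mean and standard deviation of $Y=Y_{ij}$ under $\nu_t$, and put $s^2=\bar Y^2+\tau^2$. By \eqref{eq:good},
\[
|Y(\tilde\theta)|\le|\bar Y|+\big(\tfrac1{10}+3\sqrt2\,\Lambda\sqrt d\big)\tau\le6\Lambda\sqrt d\,s .
\]
We claim that $\nu_t(|Y|\ge s/4)\ge1/e$. If $|\bar Y|\ge s/2$, this follows from Fact~\ref{f:lc}(a). Otherwise $\tau\ge\sqrt3s/2$, and Fact~\ref{f:lc}(b) gives $\nu_t(|Y|<s/4)\le1/\sqrt3<1-1/e$. It follows that
\[
\min\{1,Y(\tilde\theta)^2\}\le36d\Lambda^2\min\{1,s^2\}\le576e\,d\Lambda^2\int\min\{1,Y^2\}\,d\nu_t .
\]
Summing with weights $\mu_i\mu_j$ proves Step 3.

Steps 2 and 3 give $\sigma^2(\tilde\theta)\le Cd\Lambda^2\bar D_t(Q)$, and Step 1 completes the proof.
\end{proof}

\subsection{Regret calculation}

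\begin{proof}[Proof of Lemma~\ref{l:qc}]
Let $z\ge0$. As in \citet{rss10}, $F(\theta)\le z$ holds if and only if
\[
\sum_{i\in Q}(r_i-z)e^{x_i^\top\theta}\le z\qquad\text{for all feasible }Q.
\]
Under either hypothesis, replacing $r_i-z$ by $(r_i-z)_+$ gives an equivalent system. For a downward-closed family, this is because the items with $r_i<z$ can be deleted from $Q$. For unit prices, nothing changes if $z\le1$, and both systems always hold if $z>1$. The new constraints are convex in $\theta$, so the sublevel sets of $F$ are convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) The gradient of $R(Q,\cdot)$ is $\sum_i\mu_i(r_i-R)x_i$, so $F_t$ is $1$-Lipschitz. Let $\tilde\theta_t$ be the selected vertex. On the event of Lemma~\ref{l:post}(b), Lemma~\ref{l:qc} gives
\[
R_t(Q_t,\tilde\theta_t)\ge\max_{\theta\in P_t}F_t(\theta)-1/T\ge F_t(\theta_*)-2/T .
\]
Rounds in which this event fails contribute at most $2$ in expectation. By Lemma~\ref{l:vertex},
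\[
\E\Reg\le4+C\,\E\sum_t\Big(\sqrt{d\Lambda^2\bar D_t(Q_t)}+\kappa d\Lambda^2\bar D_t(Q_t)\Big).
\]
Cauchy--Schwarz and Lemma~\ref{l:post}(a) give the claim.

For (b) and (c), let $\pi_t$ be the distribution of $Q_t$ given the menu and the estimate, and put $\cD_t=\sum_Q\pi_t(Q)\hat D_t(Q)$. By \eqref{eq:est}, $\E\sum_t\mathbf 1_{G_t}\cD_t\le160K^2\Lambda$. Rounds in which $G_t$ fails contribute at most $1$ in expectation.

Given a feasible $Q$, let $j$ be a leader of $Q$ under $\hat\theta_t$, and let $i\in Q^+$ maximize $\delta_{ij}(\hat\theta_t,\theta_*)$. Then $Q\in\cA_t^{ij}$, and Lemma~\ref{l:pairs} gives
\begin{equation}\label{eq:transfer}
\hat D_t(Q)\le10K(|Q'|+1)\,\hat D_t(Q')\qquad\text{for all }Q'\in\cA_t^{ij}.
\end{equation}

(b) The set $Q'=\{i,j\}\setminus\{0\}$ is a subset of $Q$, so it lies in $\cA_t^{ij}$. It is offered with probability at least $p/M$. Hence every feasible $Q$ has $\hat D_t(Q)\le30KM\cD_t/p$. Apply \eqref{eq:tv} to an optimal assortment and to the solver's answer. The conditional expected regret of round $t$ is then at most
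\[
p+1/T+2\sqrt{30KM\cD_t/p}.
\]
By Cauchy--Schwarz, $\E\Reg\le pT+2+139\sqrt{K^3M\Lambda T/p}$. This is the claimed bound if $p<1$. If $p=1$, the claimed bound exceeds $T$.

(c) There are at most $M$ candidates, so $\pi_t(\hat Q)\ge1/M$. Thus every candidate has $\pi_t(Q)\ge1/(M+\gamma g(Q))$. Also $\sum_Q\pi_t(Q)g(Q)\le M/\gamma$.

Let $Q_*$ be optimal under $\theta_*$. Take the pair $(i,j)$ that \eqref{eq:transfer} assigns to $Q_*$, and put $Q'=Q^{ij}$. Then
\begin{align*}
R(Q_*,\hat\theta_t)&\le R(\hat Q,\hat\theta_t)-g(Q')+1/T,\\
\hat D_t(Q_*)&\le20K^2\big(M+\gamma g(Q')\big)\cD_t .
\end{align*}
By \eqref{eq:tv}, the conditional expected regret of round $t$ is at most
\[
\sqrt{\hat D_t(Q_*)}-g(Q')+\frac1T+\frac M\gamma+\sqrt{\cD_t}.
\]
The inequality $\sqrt{uv}\le u/\gamma+\gamma v/4$ bounds the first term by $M/\gamma+g(Q')+5\gamma K^2\cD_t$, and the last by $1/\gamma+\gamma\cD_t/4$. The total is at most $3M/\gamma+6\gamma K^2\cD_t+1/T$. Therefore
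\[
\E\Reg\le3MT/\gamma+960\gamma K^4\Lambda+2\le108K^2\sqrt{M\Lambda T}+2 .
\]
If all utilities are nonpositive on $\Theta$, then $0$ is a leader of every assortment, and only the $N+1$ pairs $(i,0)$ are needed.

\emph{Running time.} The estimates take polynomial time by Fact~\ref{f:lc}. In each round, \Vertex{} makes $2d$ solver calls, and \Pairs{} makes one solver call or one feasibility test.

For \Gaps, fix $(i,j)$ and put $v_k=e^{(x_k-x_j)^\top\hat\theta_t}$. If $v_0>1$ or $v_i>1$, then $\cA_t^{ij}$ is empty. Otherwise, for each $z\in\{0,1/T,\dots,1\}$, give item $k$ the weight $(r_k-z)v_k\in[-1,1]$ if $v_k\le1$, and the weight $-3N$ if not. Add $3N$ to the weight of each item in $\{i,j\}\setminus\{0\}$. If $\cA_t^{ij}$ is nonempty, a feasible set of maximum weight belongs to it and maximizes $\sum_{k\in Q}(r_k-z)v_k$ over it. This sum is at least $zv_0$ exactly when $R(Q,\hat\theta_t)\ge z$. So the best of the $T+1$ answers is a valid $Q^{ij}$.
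\end{proof}

\subsection{Hardness}

Write $V(Q)=\sum_{i\in Q}e^{x_i^\top\theta}$. With unit prices the revenue is $V/(1+V)$, which increases with $V$.

\begin{proof}[Proof of Lemma~\ref{l:solver}]
Put $W=\|w\|_\infty$. The list contains the default block, the guard block and all niche blocks. If $W>0$, form the sign vectors $s^\tau=(\operatorname{sgn}(w_j/W-\tau))_{j\in[m]}$ for $\tau\in[-1,1]$, with $\operatorname{sgn}0=1$. There are at most $m+1$ distinct ones. Decode each by Fact~\ref{f:code}. For each decoded $a$ that satisfies $\varphi$, add a corresponding solution to the list.

A feasible set outside the formula block is a subset of a listed block, so it is no better than that block. Let $Q$ be a feasible set in the formula block. If $W\le b$, all its utilities are nonpositive, and the default block is at least as good. So assume $W>b$, in which case $V(Q)\le Ke^{\epsilon(W-b)}$.

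\emph{Case 1: $W\ge2\rho b$.} The best niche block has $V=Ke^{W-\rho b}$. If $b\le0$, then $W-\rho b\ge W-b$. If $b>0$, then $W-\rho b\ge W/2$. In both cases
\begin{equation}\label{eq:case1}
W-\rho b\ge\tfrac12(W-b)\ge\epsilon(W-b),
\end{equation}
so that niche block is at least as good as $Q$.

In the remaining cases $b<W<2\rho b$. Then $b>0$, and all utilities in the formula block have absolute value at most $3\epsilon\rho b$.

\emph{Case 2: $b\ge K$.} The guard block has $V\ge e^b\ge Ke^{b/2}\ge Ke^{3\epsilon\rho b}\ge V(Q)$.

\emph{Case 3: $b<K$.} Now $3\epsilon\rho b\le1/K$. If $|Q|<K$, then $V(Q)\le(K-1)e^{1/K}\le K$, and the default block is at least as good. Otherwise $Q$ is a solution, with some codeword $c=\Enc(a)$. We have $e^u-1\le u+u^2$ for $|u|\le1$, and $9\epsilon\rho^2b\le1/2$. Hence
\[
V(Q)-K\le\epsilon\big(\langle c,w\rangle-mb\big)+9m\epsilon^2\rho^2b^2\le\epsilon\big(\langle c,w\rangle-mb/2\big).
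\]
If $Q$ beats the default block, then $\langle c,w\rangle>mb/2>mW/(4\rho)$. For $\tau$ uniform on $[-1,1]$ we have $\E s^\tau=w/W$. So $\langle c,s^\tau\rangle>m/(4\rho)$ for some $\tau$, and $a$ is decoded. All solutions with codeword $c$ have the same revenue, so the list contains a set as good as $Q$.

Finally, the listed revenues can be evaluated to any accuracy $\xi$ in time polynomial in the input length and $\log(1/\xi)$. This gives the solver.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gaps}]
Evaluate $V$ at $\theta^a$. A solution for $a$ has $V=K-m+me^\epsilon\ge K+\epsilon$. The feasible sets that are not solutions are of three kinds.
\begin{itemize}
\item A subset of the default block has $V\le K$. So does a subset of the guard block, since $e+(K-1)e^{-\rho}\le K$ for $K\ge4$.
\item A subset of a niche block has $V\le Ke^{2-\rho}\le K-\frac12$.
\item A subset of the formula block with fewer than $K$ items has $V\le(K-1)e^\epsilon\le K-\frac12$. This kind does not occur in $\cA^=$.
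\end{itemize}
The derivative of $V/(1+V)$ is at least $1/(4K^2)$ on $[0,K+1]$. Hence $\Delta\ge\epsilon/(4K^2)$ for all three kinds, and $\Delta\ge1/(8K^2)$ for the last two.

Put $y_i=x_i^\top(\theta^0-\theta^a)$ and $\mu=\mu(Q,\theta^a)$. Then
\begin{equation}\label{eq:kl}
I(Q)=\log\sum_{i\in Q^+}\mu_ie^{y_i}-\sum_{i\in Q^+}\mu_iy_i\le\sum_{i\in Q}\mu_i(e^{y_i}-1-y_i).
\end{equation}
For the first kind, $y_i=0$ and $I=0$. For the second, $|y_i|=2$ and $\mu_i\le e^{2-\rho}$, so $I\le40Ke^{-\rho}$. For the third, $|y_i|\le2\epsilon$, so $I\le4\epsilon^2$. Combining these bounds with $\Delta\ge1/(8K^2)$ gives the stated values of $\chi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sim}]
Stop the interaction when a solution is first offered, before the customer responds. The regret of every round is nonnegative, and a run with no solution has regret at least $\Delta_0T$. By Markov's inequality, a solution is offered under $\theta^a$ with probability at least $7/8$.

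By the chain rule and \eqref{eq:gaps}, the KL divergence of the stopped transcript under $\theta^a$ from that under $\theta^0$ is at most $\chi\,\E\Reg\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) Suppose that a tractable learner attains $\beta<\min\{\alpha,2/3\}$. Fix a positive rational $\alpha'$ with $\beta<\alpha'<\alpha$, and let $k$ be an integer constant chosen below. Given a formula $\varphi$ of length $\ell$, build the menu with family $\cA^\le$ and
\[
T=\ell^{3k},\qquad\epsilon=\ell^{-k},\qquad\rho\in[\alpha'\log T,\ \alpha'\log T+2]\cap\mathbb Z .
\]
For fixed $k$ and large $\ell$, we have $3\le\rho\le\ell$ and $\log T\le\ell$. So there is a constant $c_1$, independent of $k$, such that $N$, $d$, $K$, $S$, $1/\epsilon_0$ and $q(N,d,S,\log T)$ are all at most $\ell^{c_1}$. By \eqref{eq:kappa} and Lemma~\ref{l:gaps}, there is a constant $c_2$, also independent of $k$, with
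\[
\kappa\le\ell^{c_2}T^{\alpha'},\qquad\tfrac18\min\{\Delta_0T,1/\chi\}\ge\ell^{-c_2}T^{\min\{\alpha',2/3\}} .
\]
Choose $k$ so large that $\epsilon\le\epsilon_0$, $\kappa\le T^\alpha$ and $\ell^{c_1}T^\beta\le\ell^{-c_2}T^{\min\{\alpha',2/3\}}$.

Run the learner for $T$ rounds against customers with parameter $\theta^0$. Sample each choice to within total variation distance $1/(8T)$. Accept if the learner offers a solution. This takes time polynomial in $\ell$. If $\varphi$ is unsatisfiable, there is no solution and we never accept. If $a$ satisfies $\varphi$, the learner's guarantee applies to $\theta^a\in\Theta$. By Lemma~\ref{l:sim}, we then accept with probability at least $5/8-1/8=1/2$. So 3-SAT lies in $\RP$, and $\NP=\RP$.

(b) Use $\cA^=$ and $\epsilon=\epsilon_0$. Lemma~\ref{l:gaps} now gives $\frac18\min\{\Delta_0T,1/\chi\}\ge\ell^{-c_2}T^{\min\{\alpha',1\}}$. The rest of the argument is unchanged.

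(c) The parameter is $w\in\R^n$, and $\Theta=[-1,1]^n$. Build a formula block directly from $\varphi$, with the following groups.
\begin{itemize}
\item Each variable $a_j$ has two groups, each containing both of its literals. The literal $a_j=s$ has price $1$ and utility $sw_j$ in the first group, and price $0$ and utility $2sw_j$ in the second.
\item Each clause has a group with one item per literal, of price $1/5$ and utility $0$.
\item There are $4n-2$ further groups, each with one unlabeled item of price $0$ and utility $0$.
\end{itemize}
Let $K$ be the number of groups. Add a default block of $K$ items of utility $0$ and price $(K+1)/(5K)$. Its revenue is $1/5$ for every $w$. Define conflicts as before, and let the feasible sets be the conflict-free sets of size $K$. These are the default block and the solutions. On $\Theta$ all utilities lie in $[-2,2]$, so we may take $\kappa=600K^2$. Rescaling by $2$ gives Assumption~\ref{as:1}.

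Let $Q$ be a solution with assignment $a$, and put $v_j=e^{a_jw_j}$. Then
\[
R(Q,w)-\frac15=\frac{\sum_j(4v_j-v_j^2)-(4n-2)-1}{5(1+V(Q))}=\frac{1-\sum_j(v_j-2)^2}{5(1+V(Q))}.
\]
This is positive only if every $v_j>1$, which forces $a=\operatorname{sgn}(w)$. A solver therefore compares the default block with one solution for $\operatorname{sgn}(w)$, if that assignment satisfies $\varphi$. So the class is solvable.

Take $\theta^a=a\log2$ and $\theta^0=0$. A solution for $a$ has $V\le4K$ under $\theta^a$, so the default block has $\Delta\ge1/(25K)$. It also has $I=0$. Lemma~\ref{l:sim} applies with $\Delta_0=1/(25K)$ and $1/\chi=\infty$. For any $\beta<1$, the reduction of part (a) with a large enough $k$ gives $\NP=\RP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds for tractable learners follow from Theorem~\ref{thm:upper}(a) and (b), and from $\Reg\le T$. Without a time limit, the candidates of \Gaps{} can be found by enumeration, so Theorem~\ref{thm:upper}(c) gives exponent $1/2$.

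No learner of any kind attains an exponent below $1/2$. To see this, take $d=K=1$, two items with features $\pm1$ and unit prices, and $\Theta=[-1,1]$, so that $\kappa=6$ is valid. The standard two-point argument with $\theta_*=\pm T^{-1/2}$ gives regret $\Omega(\sqrt T)$ \citep[Chapter 15]{ls20}. The remaining lower bounds are those of Theorem~\ref{thm:hard}. Part (a) of that theorem covers both downward-closed entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
Keep $\varphi$, $\rho$, $\Enc$, $\Theta$, $\theta^a$ and $\theta^0$ from Section~\ref{s:hard}. There is a default arm of utility $0$, and a niche arm of utility $sw_j-\rho b$ for each $j$ and $s$. For each satisfying assignment $a$ there is a solution arm, named by $a$, of utility $\frac12(\langle\Enc(a),w\rangle/m-b)$. All utilities on $\Theta$ have absolute value at most $\rho+3$, so we may take $\kappa=4e^{\rho+3}$.

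Suppose that a solution arm has strictly larger utility than the default arm and all niche arms. Then $W\ge\langle\Enc(a),w\rangle/m>b$, and its utility is at most $(W-b)/2$. By \eqref{eq:case1}, we must have $W<2\rho b$. Hence $\langle\Enc(a),w\rangle>mW/(2\rho)$, and the decoding in Lemma~\ref{l:solver} finds $a$. So linear optimization takes polynomial time.

\Vertex{} uses only the arms returned by the solver, and its bound does not involve $N$. This gives the tractable learner. On $\Theta$ the niche arms are worse than the default arm, and all other arms have utilities in $[-2,1/2]$. An exponential-time learner can delete the niche arms and run \Vertex{} with a brute-force solver. Theorem~\ref{thm:upper}(a) then applies with a constant in place of $\kappa$.

Under $\theta^a$, the arm $a$ has utility $1/2$, while the default and niche arms have utility at most $0$. These arms therefore have $\Delta\ge1/9$. By \eqref{eq:kl}, they have $I\le40e^{-\rho}$. Lemma~\ref{l:sim} applies with $\Delta_0=1/9$ and $\chi=360e^{-\rho}$, and the reduction in the proof of Theorem~\ref{thm:hard}(b) gives $\NP=\RP$.
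\end{proof}

\end{document}
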